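# Regularization and Resolution of Monotone Variational Inequalities under Approximations with Large Hypomonotonicity Constants

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a monotone variational inequality, in a reflexive, smooth and strictly convex Banach space, whose operator is known through $h_k$-hypomonotone approximations of its graph. Let $\omega_k$ be the error in the arguments and constraint sets, $\tau_k$ and $\delta_k$ the errors in the operator values and the right-hand side, and $\alpha_k$ the regularization parameter. Alber, Butnariu and Ryazantseva proved convergence of Tikhonov-Browder regularization under a strengthened form of hypomonotonicity and the condition $\delta_k+\tau_k+\omega_k+h_k=o(\alpha_k)$. We use ordinary hypomonotonicity and replace $h_k$ in this condition by $\sqrt{h_k\omega_k}$. Bounded sequences of regularized solutions then converge weakly to the minimal norm solution, and strongly under the Kadeč-Klee property. The sequence $h_k$ may be any bounded sequence satisfying the new condition. It may also tend to infinity if, for instance, the exact operator is bounded on bounded sets. If the space is locally uniformly convex and the approximations are uniformly bounded on bounded sets, an explicit algorithm with backtracking and restarts converges strongly whenever a solution exists. The new condition is necessary for the regularization theorem to hold for all data, already in the plane. If $\liminf h_k\omega_k>0$, no method converges for all data.

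**Mathematics Subject Classification (2020):** Primary 47J06, 47J20; Secondary 47H05, 47H14, 65J20.

**Key words:** Monotone operator, Hypomonotone operator, Variational inequality, Regularization method, Graph approximation, Iterative algorithm, Generalized projection.

## 1 Introduction

Let $X$ be a real reflexive, smooth, strictly convex Banach space with normalized duality mapping $J$. Let $A:X\to2^{X^*}$ be maximal monotone, let $\Omega\subseteq\operatorname{Int}(\operatorname{Dom}A)$ be nonempty, closed and convex, and let $f\in X^*$. Our problem is to find $x\in\Omega$ such that, for some $\xi\in Ax$,

$$\langle \xi-f,y-x\rangle\ge0,\quad\forall y\in\Omega. \tag{1}$$

Its solution set is denoted by $\mathcal S$. If $\mathcal S\neq\varnothing$, its element of minimal norm is denoted by $\bar x$.

The available data are functionals $f^k\in X^*$, operators $A_k:X\to2^{X^*}$ and nonempty closed convex sets $\Omega_k\subseteq\operatorname{Dom}A_k$. Given positive numbers $\alpha_k\to0$, the method of Tikhonov [19] and Browder [6] looks for $x\in\Omega_k$ and $\chi\in A_kx$ with

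$$\langle \chi+\alpha_kJx-f^k,y-x\rangle\ge0,\quad\forall y\in\Omega_k. \tag{2}$$

Alber, Butnariu and Ryazantseva [2] studied this method for operators $A_k$ which are *strongly $h_k$-hypomonotone*, meaning that

$$\langle A_kx-A_ky,x-y\rangle\ge-h_k(\|x\|-\|y\|)^2,\quad\forall x,y\in\Omega_k. \tag{3}$$

With the error levels $\delta_k,\tau_k,\omega_k$ described below, their stability theorem [2, Theorem 2.1] and their theorem on iterative regularization [2, Theorem 4.1] both require

$$\lim_{k\to\infty}\frac{\delta_k+\tau_k+\omega_k+h_k}{\alpha_k}=0. \tag{4}$$

In that situation the regularizing term makes the perturbed problem monotone. Our purpose is to determine how large $h_k$ may be *when $A_k+\alpha_kJ$ is no longer monotone*. We make the following assumptions, in which $\delta_k,\tau_k,\omega_k>0$ and $h_k\ge0$.

(**B1**) There are functions $a,b:X\to\mathbb R_+$ and $c:X^*\to\mathbb R_+$, bounded on bounded sets, such that for every $k$:

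(**B1-1**) $\|f-f^k\|_*\le\delta_k$;

(**B1-2**) for any $y\in\Omega$ and $\zeta\in Ay$ there are $v\in\Omega_k$ and $\zeta'\in A_kv$ with

$$\|y-v\|\le a(y)\omega_k,\qquad\|\zeta-\zeta'\|_*\le c(\zeta)\tau_k; \tag{5}$$

(**B1-3**) for any $x\in\Omega_k$ there is $w\in\Omega$ with $\|x-w\|\le b(x)\omega_k$.

(**B2**) For all $x,x'\in\Omega_k$, $\chi\in A_kx$ and $\chi'\in A_kx'$,

$$\langle\chi-\chi',x-x'\rangle\ge-h_k\|x-x'\|^2-\omega_k. \tag{6}$$

(**B3**) With $\sigma_k:=\sqrt{\omega_k(h_k+\omega_k)}$ and $e_k:=\delta_k+\tau_k+\sigma_k$, we have $e_k/\alpha_k\to0$. Equivalently,

$$\lim_{k\to\infty}\frac{\delta_k+\tau_k+\omega_k+\sqrt{h_k\omega_k}}{\alpha_k}=0. \tag{7}$$

(**B4**) At least one of the following holds: $\{h_k\}$ is bounded; $A$ is bounded on bounded subsets of $\Omega$; the function $c(\zeta)/(1+\|\zeta\|_*)$ is bounded.

The hypotheses of [2] imply all of these. The exact operator there is monotone, demiclosed and convex valued on the interior of its domain, so it agrees on $\Omega$ with a maximal monotone operator [2, Lemma 2.2]. The proximity requirements there give (**B1**) with $c+1$ in place of $c$. Inequality (6) is weaker than ordinary hypomonotonicity (see [18]), which is weaker than (3). Finally, (4) implies (7) and the boundedness of $\{h_k\}$. We ask for no continuity of $A_k$ and no convexity of its values.

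Condition (7) permits $h_k/\alpha_k\to\infty$, and even $h_k\to\infty$. Our results are as follows.

* Under (**B1**)-(**B4**), every bounded sequence of exact or suitably relaxed solutions of (2) converges weakly to $\bar x$, and strongly if $X$ has the Kadeč-Klee property (Theorem 2.1). Exact solvability of (2) is not claimed in this generality. We prove that bounded sequences of relaxed solutions exist if and only if (1) is solvable.
* Suppose that (**B1**)-(**B3**) hold, that $X$ is locally uniformly convex, and that the $A_k$ are uniformly bounded on bounded sets. Then an explicit algorithm converges strongly to $\bar x$ whenever $\mathcal S\ne\varnothing$ (Theorem 4.1). It needs no a priori bound for the solution. The theorem also covers the recursion of [2] in uniformly convex spaces, under weaker conditions on its steps.
* Condition (7) is exact: for *every* choice of parameter sequences which violates it, the conclusion of Theorem 2.1(i) fails for some data in $\mathbb R^2$ satisfying (3) (Theorem 5.1). If $\liminf h_k\omega_k>0$, the data need not determine the solution at all (Theorem 5.2).

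The closest earlier work is [2]. Iterative regularization goes back to Bruck [7] and Bakushinskii [5]. In Banach spaces it was studied, for monotone approximations and perturbed constraints, by Alber, Kartsatos and Litsyn [3] and by Alber and Nashed [4]. The idea of relaxing (2) to accommodate nonmonotone approximations is due to Liskovets [15], whose approximations are close to $A$ at each point. Ours need not be, as the example after Theorem 5.1 shows. A related square root estimate was obtained by Davis and Drusvyatskiy [13], who bound the distance between the subdifferential graphs of two uniformly close weakly convex functions on $\mathbb R^d$. We know of no earlier result giving condition (7).

The proofs rest on a quantitative form of Minty's argument along a segment. We use (6) only over a short initial part of the segment, of relative length $t$, and use the monotonicity of $A$ over the rest. The resulting error is of order $h_kt+\omega_k/t$, and optimizing in $t$ gives $\sigma_k$.

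## 2 Stability of the Regularization Method

In Sections 2-4 we discard finitely many indices so that $\alpha_k\le1$ and $e_k\le1$ for all $k$. The letter $C$ denotes constants independent of the running indices. We put $\psi(x):=\frac12\|x\|^2$.

We use the following classical facts. The operator $A+N_\Omega$, where $N_\Omega$ is the normal cone operator, is maximal monotone, and $T+\mu J$ is surjective for each maximal monotone $T$ and each $\mu>0$ (see [17]). By the first fact, $u\in\Omega$ belongs to $\mathcal S$ if and only if

$$\langle\eta-f,u-p\rangle\le0,\quad\forall p\in\Omega,\ \forall\eta\in Ap. \tag{8}$$

In particular, $\mathcal S$ is closed and convex. The operator $A$ is demiclosed, has convex values, and is locally bounded on $\operatorname{Int}(\operatorname{Dom}A)$ (see [16]). Hence, for each $p\in\Omega$, there are $r,M>0$ such that

$$r\|\zeta-f\|_*\le\langle\zeta-f,y-p\rangle+M(\|y-p\|+r)\quad\text{whenever }\zeta\in Ay. \tag{9}$$

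To see this, let $M$ bound $A-f$ on a ball in $\operatorname{Dom}A$ with center $p$ and radius $r$. Apply monotonicity at $y$ and $p+u$, and take the supremum over $\|u\|\le r$.

Let $t_k:=\omega_k/\sigma_k$. Then

$$0<t_k\le1,\qquad\omega_k=\sigma_kt_k\le t_k,\qquad h_kt_k\le\sigma_k. \tag{10}$$

Given tolerances $\nu_k\ge0$, let $\mathcal S_k$ be the set of those $x\in\Omega_k$ for which there is $\chi\in A_kx$ with

$$\langle\chi-f^k,y-x\rangle+\alpha_k(\psi(y)-\psi(x))\ge-\nu_k(\|y-x\|+t_k),\quad\forall y\in\Omega_k. \tag{11}$$

Since $\psi(y)-\psi(x)\ge\langle Jx,y-x\rangle$, every solution of (2) lies in $\mathcal S_k$.

**Theorem 2.1.** *Suppose that* (**B1**)-(**B4**) *hold and that $\nu_k/\alpha_k\to0$.*

(i) *If $\{x^k\}$ is bounded and $x^k\in\mathcal S_k$ for all large $k$, then $\mathcal S\ne\varnothing$, the sequence converges weakly to $\bar x$, and $\|x^k\|\to\|\bar x\|$. If $X$ has the Kadeč-Klee property, the convergence is strong.*

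(ii) *Suppose also that $e_k=o(\nu_k)$, as is the case for $\nu_k=\sqrt{e_k\alpha_k}$. Put $m_k:=\inf\{\|x\|:x\in\mathcal S_k\}$, where $\inf\varnothing=\infty$. Then* (1) *is solvable if and only if $\limsup m_k<\infty$. In this case* (i) *applies to any choice of $x^k\in\mathcal S_k$ with $\|x^k\|\le m_k+1$.*

(iii) *If* (1) *is solvable, and if $a$, $b$, $c$ and the restriction of $A$ to $\Omega$ have at most linear growth, then every sequence $x^k\in\mathcal S_k$ is bounded, so that* (i) *applies to it.*

Under the hypotheses of [2], the solutions of (2) are bounded when $\mathcal S\neq\varnothing$ [2, Lemma 2.4]. Thus (i) recovers Theorem 2.1(ii) of that paper. In our setting, boundedness is not automatic. Take $\Omega=\Omega_k=\mathbb R$, $A=0$, $f=f^k=0$, $\omega_k=\alpha_k^2$, $h_k=2\alpha_k$, $a(x)=x^2$ and $A_kx=-2\alpha_k\max\{0,x-1/\omega_k\}$. Then both $0$ and $2/\omega_k$ solve (2).

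We divide the proof of the theorem into five lemmas. The first contains the segment argument.

**Lemma 2.1.** *Assume* (**B1**) *and* (**B2**). *Let $x\in\Omega_k$, $\chi\in A_kx$, and let $w$ be as in* (**B1-3**). *Let $p\in\Omega$, $t\in[t_k,1]$, $y=w+t(p-w)$ and $\zeta\in Ay$. For $R\ge\max\{1,\|w\|,\|p\|,a(y),b(x)\}$ put*

$$E:=16R^2(h_kt+\sigma_k)+4R\left(\sigma_k\|\zeta-f\|_*+c(\zeta)\tau_k+\delta_k\right). \tag{12}$$

*Then there is $v\in\Omega_k$ such that*

$$\|x-v-t(w-p)\|\le2R\omega_k, \tag{13}$$

$$t\langle\zeta-f,w-p\rangle\le\langle\chi-f^k,x-v\rangle+tE. \tag{14}$$

*If, in addition, $x$ and $\chi$ satisfy* (11), *then*

$$\langle\zeta-f,w-p\rangle+\alpha_k(\psi(w)-\psi(p))\le2E+5R\nu_k. \tag{15}$$

**Proof.** Choose $v$ and $\zeta'$ as in (5). The identity $x-v-t(w-p)=(x-w)+(y-v)$ gives (13). By (10) we have $\omega_k\le\sigma_kt\le t$, and therefore $\|x-v\|\le4Rt$. From (13), (**B1**) and (6), in this order, we obtain

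$$\begin{aligned}
t\langle\zeta-f,w-p\rangle&\le\langle\zeta-f,x-v\rangle+2R\sigma_kt\|\zeta-f\|_*,\\
\langle\zeta-f,x-v\rangle&\le\langle\zeta'-f^k,x-v\rangle+4Rt(c(\zeta)\tau_k+\delta_k),\\
\langle\zeta'-f^k,x-v\rangle&\le\langle\chi-f^k,x-v\rangle+16R^2h_kt^2+\sigma_kt.
\end{aligned}$$

Their sum implies (14).

If (11) holds, testing it at $v$ gives

$$\langle\chi-f^k,x-v\rangle\le\alpha_k(\psi(v)-\psi(x))+5R\nu_kt.$$

Since $\|v\|\le2R$, convexity of $\psi$ yields $\psi(v)-\psi(y)\le\langle Jv,v-y\rangle\le2R^2\omega_k$. Likewise $\psi(w)-\psi(x)\le R^2\omega_k$. Moreover, $\psi(y)-\psi(w)\le t(\psi(p)-\psi(w))$. Consequently,

$$\psi(v)-\psi(x)\le t(\psi(p)-\psi(w))+3R^2\sigma_kt.$$

Substitute these estimates in (14) and divide by $t$. As $3R^2\sigma_k\alpha_k\le E$, we get (15). □

The operator $A$ may be unbounded on bounded sets, so the vector $\zeta$ in (12) has to be controlled. This is where (**B4**) is used.

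**Lemma 2.2.** *Under the hypotheses of Theorem 2.1(i), let $w^k$ correspond to $x^k$ by* (**B1-3**). *For each $p\in\Omega$ and $\eta\in Ap$ there is $C$ such that, for all large $k$,*

$$\langle\eta-f,w^k-p\rangle+\alpha_k(\psi(w^k)-\psi(p))\le C(e_k+\nu_k). \tag{16}$$

**Proof.** The points $y_k(t):=w^k+t(p-w^k)$, $t\in[t_k,1]$, lie in one bounded subset of $\Omega$. Hence one number $R$ serves in Lemma 2.1 for all $k$ and $t$. For $\zeta\in Ay_k(t)$ write $\ell_k(\zeta):=\langle\zeta-f,w^k-p\rangle$. Since $y_k(t)-p=(1-t)(w^k-p)$, inequality (9) gives

$$1+\|\zeta\|_*+\|\zeta-f\|_*\le C_1\left(1+\max\{\ell_k(\zeta),0\}\right). \tag{17}$$

Inequality (15) gives

$$\ell_k(\zeta)\le C_2(1+h_kt)+C_2\left(\sigma_k\|\zeta-f\|_*+c(\zeta)\tau_k\right). \tag{18}$$

The constants do not depend on $k,t,\zeta$. As $Ap$ is bounded, we may assume that $C_2\ge1$ and that $\ell_k\le C_2$ on $Ap$. Put $L_k:=4C_2(1+h_k)$.

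Consider all $k$, all $t\in[t_k,1]$, and all $\zeta\in Ay_k(t)$ with $0\le\ell_k(\zeta)\le L_k$. These vectors satisfy $c(\zeta)\le C_3(1+\|\zeta\|_*)$ for a single constant $C_3$. In the third case of (**B4**) this is assumed. In the other two cases the vectors form a bounded set, by (17) or by the boundedness of $A$, respectively. Since $\sigma_k,\tau_k\to0$, it follows from (17) that for large $k$ the last term of (18) is at most $\frac12(1+\ell_k(\zeta))$. Thus, for large $k$,

$$t\in[t_k,1],\quad\zeta\in Ay_k(t),\quad\ell_k(\zeta)\le L_k\quad\Longrightarrow\quad\ell_k(\zeta)\le3C_2(1+h_kt). \tag{19}$$

Fix such a $k$. By (19), $\ell_k$ does not take the value $L_k$ on any of the sets $Ay_k(t)$. Let $T_+$ be the set of $t\in[t_k,1]$ for which some $\zeta\in Ay_k(t)$ has $\ell_k(\zeta)\ge L_k$. Define $T_-$ in the same way with $\le$. These two sets cover $[t_k,1]$. They are closed because $A$ is locally bounded and demiclosed. They are disjoint because $Ay_k(t)$ is convex and the value $L_k$ is not taken. Since $1\in T_-$, connectedness shows that $T_+$ is empty.

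Now choose $\zeta^k\in Ay_k(t_k)$, taking $\zeta^k=\eta$ if $t_k=1$. By (19) and (10), $\ell_k(\zeta^k)\le6C_2$. By (17), the sequence $\{\zeta^k\}$ is bounded. Therefore the number $E$ corresponding to $t_k$ and $\zeta^k$ is at most $Ce_k$. Monotonicity of $A$ gives $\langle\zeta^k-\eta,w^k-p\rangle\ge0$, and (16) follows from (15). □

**Lemma 2.3.** *Assertion* (i) *of Theorem 2.1 holds.*

**Proof.** We have $\|x^k-w^k\|\to0$. By (16), every weak accumulation point of the bounded sequence $\{w^k\}\subseteq\Omega$ satisfies (8). Hence all these points belong to $\mathcal S$, and $\mathcal S\ne\varnothing$.

Let $\bar\eta\in A\bar x$ be a vector for which (1) holds at $\bar x$. With $p=\bar x$ and $\eta=\bar\eta$, the first term in (16) is nonnegative. Division by $\alpha_k$ gives $\limsup\|w^k\|\le\|\bar x\|$. By weak lower semicontinuity of the norm, $\bar x$ is the only weak accumulation point and $\|w^k\|\to\|\bar x\|$. The conclusions pass to $\{x^k\}$, and the Kadeč-Klee property turns them into strong convergence. □

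One implication in (ii) follows from (i). The next lemma supplies the other.

**Lemma 2.4.** *If $\mathcal S\ne\varnothing$ and $e_k=o(\nu_k)$, there is a bounded sequence with $x^k\in\mathcal S_k$ for all large $k$.*

**Proof.** Since $A+N_\Omega+\alpha_kJ$ is surjective, there are $u^k\in\Omega$ and $\zeta^k\in Au^k$ such that

$$\langle\zeta^k-f,y-u^k\rangle+\alpha_k(\psi(y)-\psi(u^k))\ge0,\quad\forall y\in\Omega.$$

Taking $y=\bar x$ and using (8), we find

$$0\le\langle\zeta^k-f,u^k-\bar x\rangle\le\alpha_k(\psi(\bar x)-\psi(u^k)).$$

So $\|u^k\|\le\|\bar x\|$, and (9) with $p=\bar x$ shows that $\{\zeta^k\}$ is bounded.

Let $x^k\in\Omega_k$ and $\chi^k\in A_kx^k$ approximate $u^k$ and $\zeta^k$ as in (5). The sequence $\{x^k\}$ is bounded. Denote by $H_k(y)$ the left-hand side of (11) for this pair. Let $y\in\Omega_k$ satisfy $\|y-x^k\|\le1$, and let $\tilde y\in\Omega$ correspond to $y$ by (**B1-3**). Replacing $\chi^k-f^k$ by $\zeta^k-f$ changes $H_k(y)$ by at most $C(\tau_k+\delta_k)\|y-x^k\|$. Replacing next $y,x^k$ by $\tilde y,u^k$ changes it by at most $C\omega_k$ and produces a nonnegative number. As $\omega_k=\sigma_kt_k$, we get

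$$H_k(y)\ge-Ce_k(\|y-x^k\|+t_k).$$

The function $H_k$ is convex and vanishes at $x^k$. Applying the last estimate at distance one from $x^k$, we obtain $H_k(y)\ge-2Ce_k\|y-x^k\|$ for all $y\in\Omega_k$ with $\|y-x^k\|>1$. Thus $x^k\in\mathcal S_k$ as soon as $2Ce_k\le\nu_k$. □

**Lemma 2.5.** *Assertion* (iii) *of Theorem 2.1 holds.*

**Proof.** Put $N_k:=1+\|x^k\|$. Apply Lemma 2.1 to $x^k$ with $p=\bar x$ and $t=t_k$, taking $\zeta=\bar\eta$ if $t_k=1$. Linear growth allows us to take $R\le CN_k$. It also gives $\|\zeta-f\|_*+c(\zeta)\le CN_k$, so that $E\le CN_k^2e_k$. Moreover,

$$\langle\zeta-f,w^k-\bar x\rangle\ge\langle\bar\eta-f,w^k-\bar x\rangle\ge0.$$

By (15), $\psi(w^k)\le\psi(\bar x)+o(N_k^2)$. Since $\|x^k-w^k\|\le CN_k\omega_k$, we conclude that $\|x^k\|\le\|\bar x\|+o(1+\|x^k\|)$. Hence $\{x^k\}$ is bounded. □

## 3 A Proximity Theorem for the Graphs

An explicit algorithm evaluates $A_k$ at points which do not solve (2). We therefore need an estimate valid on the whole graph of $A_k$ over $\Omega_k$. We obtain it under the boundedness assumption which is also made for the algorithm of [2].

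(**B5**) There is a nondecreasing function $\Phi:\mathbb R_+\to\mathbb R_+$ such that $\|\chi\|_*\le\Phi(\|x\|)$ for all $k$, $x\in\Omega_k$ and $\chi\in A_kx$.

Assumption (**B1-2**) is one-sided: it says only that the graph of $A$ lies near that of $A_k$. The next result gives information in the opposite direction. It places $A_k$ in a localized enlargement of $A$, of the kind studied by Burachik, Iusem and Svaiter [9].

**Theorem 3.1.** *Suppose that* (**B1**), (**B2**) *and* (**B5**) *hold and that $e_k\to0$.*

(i) *For every $r>0$ there is $C$ such that*

$$\langle\chi-f^k,x-p\rangle\ge\langle\eta-f,x-p\rangle-Ce_k \tag{20}$$

*for all $k$, all $x\in\Omega_k$ and $p\in\Omega$ of norm at most $r$, and all $\chi\in A_kx$, $\eta\in Ap$.*

(ii) *If $\Omega=\Omega_k=X$ and* (6) *holds without the term $-\omega_k$, then $e_k$ can be replaced in* (20) *by*

$$\tilde e_k:=\delta_k+\tau_k+(1+h_k)\omega_k.$$

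**Proof.** For $y\in\Omega$ and $\zeta\in Ay$ we have $\|\zeta\|_*\le c(\zeta)\tau_k+\Phi(\|y\|+a(y)\omega_k)$. Letting $k\to\infty$ gives $\|\zeta\|_*\le\Phi(\|y\|+1)$. Thus $A$ is bounded on bounded subsets of $\Omega$.

(i) Apply Lemma 2.1 with $t=t_k$, taking $\zeta=\eta$ if $t_k=1$. The number $R$ and the vectors $\chi,\zeta,\eta$ can be bounded in terms of $r$. Hence $E\le Ce_k$. By monotonicity, (14) and (13),

$$\langle\eta-f,w-p\rangle\le\langle\zeta-f,w-p\rangle\le\langle\chi-f^k,w-p\rangle+C\frac{\omega_k}{t_k}+Ce_k.$$

Here $\omega_k/t_k=\sigma_k\le e_k$. Replacing $w$ by $x$ costs at most $C\omega_k$, which proves (20).

(ii) Put $\mu:=4h_k+1$. Surjectivity, applied to a translate of $A$, gives $y\in X$ and $\zeta\in Ay$ with $\zeta+\mu J(y-x)=\chi$. Let $d:=\|y-x\|$, so that $\|\chi-\zeta\|_*=\mu d$. For $\zeta_0\in Ax$, monotonicity gives

$$\mu d^2=\langle\chi-\zeta,y-x\rangle\le\|\chi-\zeta_0\|_*\,d.$$

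Hence $y$ and $\zeta$ are bounded in terms of $r$. The pair $(v,\zeta')$ from (5) therefore satisfies $\|v-y\|\le C_0\omega_k$ and $\|\zeta'-\zeta\|_*\le C_0\tau_k$. If $d>4C_0\omega_k$, then $\|v-x\|\le\frac54d$, and hypomonotonicity yields

$$\tfrac34\mu d^2-\tfrac54C_0\tau_kd\le\langle\chi-\zeta',v-x\rangle\le h_k\|v-x\|^2\le\tfrac12\mu d^2.$$

So in every case $d\le\mu d\le\max\{4C_0\mu\omega_k,5C_0\tau_k\}\le C\tilde e_k$. Thus $(x,\chi)$ is within $C\tilde e_k$ of $(y,\zeta)$. The assertion follows from $\langle\zeta-\eta,y-p\rangle\ge0$ and (**B1-1**). □

## 4 An Iterative Algorithm for Finding the Minimal Norm Solution

In this section $X$ is also *locally uniformly convex*: if $\|y^n\|\to\|z\|$ and $\|y^n+z\|\to2\|z\|$, then $y^n\to z$. We assume (**B1**)-(**B3**) and (**B5**).

Following Alber [1], put

$$V(\xi,u):=\psi(u)-\langle\xi,u\rangle+\tfrac12\|\xi\|_*^2,\qquad D(u,z):=V(Jz,u).$$

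For a nonempty closed convex set $\Lambda$, let $\Gamma_\Lambda\xi$ be the unique minimizer of $V(\xi,\cdot)$ on $\Lambda$. We need four elementary relations:

$$(\|\xi\|_*-\|u\|)^2\le2V(\xi,u)\le(\|\xi\|_*+\|u\|)^2, \tag{21}$$

$$D(u,\Gamma_\Lambda\xi)\le V(\xi,u),\quad\forall u\in\Lambda, \tag{22}$$

$$V(Jz-\lambda g,u)=D(u,z)+V(Jz-\lambda g,z)-\lambda\langle g,z-u\rangle, \tag{23}$$

$$V(\xi,z)\le\langle\xi-Jz,J^{-1}\xi-z\rangle. \tag{24}$$

Relations (21) and (23) follow from the definitions. To get (22), use (23) with $z=\Gamma_\Lambda\xi$ and $\lambda g=Jz-\xi$, together with the optimality condition $\langle Jz-\xi,u-z\rangle\ge0$. The right-hand side of (24) equals $V(\xi,z)+D(J^{-1}\xi,z)$.

The algorithm has two possible step rules. Rule I uses prescribed steps and is the recursion of [2]. Rule II uses Armijo-type backtracking and needs no further assumption. Put

$$d_k:=\begin{cases}|\alpha_{k+1}-\alpha_k|&\text{if }\Omega_{k+1}=\Omega_k,\\ |\alpha_{k+1}-\alpha_k|+\omega_k+\omega_{k+1}&\text{otherwise.}\end{cases}$$

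Note that $d_k\to0$. For Rule I only, we require the following, where $\rho_{X^*}$ is the modulus of smoothness of $X^*$.

(**B6**) The space $X$ is uniformly convex, $\dim X\ge2$, and the numbers $\varepsilon_k\in(0,1]$ satisfy

$$\sum_k\alpha_k\varepsilon_k=\infty,\qquad\frac{\rho_{X^*}(\varepsilon_k)}{\alpha_k\varepsilon_k}\to0,\qquad d_k\le d'_k\alpha_k\varepsilon_k+d''_k, \tag{25}$$

with $d'_k,d''_k\ge0$, $d'_k\to0$ and $\sum_kd''_k<\infty$.

For example, in a Hilbert space (**B3**) and (25) hold for

$$\alpha_k=k^{-1/4},\qquad\varepsilon_k=\delta_k=\tau_k=k^{-1/2},\qquad\omega_k=k^{-2},\qquad h_k=k.$$

The restart test below is the device of expanding truncations, introduced in stochastic approximation by Chen and Zhu [10].

**THE ALGORITHM**

**Step 0 (Initialization).** Choose one of the two rules, an index $k(0)$, a point $z^0\in\Omega_{k(0)}$ and a radius $Q>\|z^0\|$. Put $n=0$ and $T=0$.

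**Step 1 (Iteration).** With $k=k(n)$, choose $\chi^n\in A_kz^n$ and put $g^n=\chi^n+\alpha_kJz^n-f^k$.

*Rule I.* Put $\lambda_n=\varepsilon_k$ and $k(n+1)=k+1$.

*Rule II.* Let $\lambda_n$ be the largest $\lambda\in\{1,\frac12,\frac14,\dots\}$ such that

$$V(Jz^n-\lambda g^n,z^n)\le\lambda\alpha_k^2. \tag{26}$$

Add $\alpha_k\lambda_n$ to $T$. If now $T\ge1$, put $k(n+1)=k+1$ and $T=0$. Otherwise put $k(n+1)=k$.

Under either rule, compute

$$z^{n+1}=\Gamma_{\Omega_{k(n+1)}}\left(Jz^n-\lambda_ng^n\right). \tag{27}$$

**Step 2 (Restart test).** If $\|z^{n+1}\|>Q$, double $Q$, put $T=0$, and redefine $k(n+1)=k+1$ and $z^{n+1}=\Gamma_{\Omega_{k+1}}0$.

**Step 3 (Loop).** Increase $n$ by one and return to Step 1.

**Theorem 4.1.** *Let $X$ be reflexive, smooth and locally uniformly convex, and assume* (**B1**)-(**B3**) *and* (**B5**). *If Rule I is used, assume* (**B6**) *as well.*

(i) *The algorithm is well defined. It makes finitely many restarts if and only if* (1) *is solvable. In this case $\{z^n\}$ converges strongly to $\bar x$.*

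(ii) *If* (1) *is solvable, then for every $r>0$ there are $r'$ and $k_1$ such that no restart occurs when $\|z^0\|\le r$, $k(0)\ge k_1$ and $Q\ge r'$.*

Every reflexive space has an equivalent smooth, locally uniformly convex norm (see [14]). Assumptions (**B1**)-(**B3**) and (**B5**) survive such a renorming, up to constants. So Rule II applies in any reflexive space, and the limit is the solution which is minimal for the new norm.

Let us compare (**B6**) with condition (A5) of [2]. Besides the first two requirements in (25), that condition asks that $G_k+G_{k+1}+\bar G_k=o(\alpha_k\varepsilon_k)$, for the quantities defined in [2, (69), (70)]. The modulus of convexity is at most $t^2/4$ on $[0,2]$, so the function $g_X^\sharp$ in those formulas satisfies $g_X^\sharp(s)\ge\min\{4s,2\}$ for $s>0$. Hence, for $\dim X\ge2$, condition (A5) forces $\varepsilon_k\to0$ and

$$h_k+\omega_k=o(\alpha_k^3\varepsilon_k^2),\qquad\omega_{k+1}=o(\alpha_k^2\varepsilon_k^2),\qquad|\alpha_{k+1}-\alpha_k|=o(\alpha_k^2\varepsilon_k).$$

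It therefore implies (**B6**) from some index on. The sequence generated in [2] is bounded [2, Lemma 4.4], so it is a run of Rule I with a large $Q$. Thus Theorem 4.1 of [2] is recovered.

We prove the theorem in six lemmas. We write

$$s_n:=\alpha_{k(n)}\lambda_n\in(0,1],\qquad\pi_{m,N}:=\prod_{j=m}^N(1-s_j),$$

with empty products equal to $1$. We put $\hat d_n:=d_{k(n)}$ if Step 1 of iteration $n$ increases the index, and $\hat d_n:=0$ otherwise.

**Lemma 4.1.** (i) *If $D(u^n,v^n)\to0$ and one of the two sequences converges strongly to $z$, then so does the other.*

(ii) *If $u^n\to z$, $\{q^n\}\subseteq X^*$ is bounded and $0<\mu_n\to0$, then $V(Ju^n-\mu_nq^n,u^n)/\mu_n\to0$.*

**Proof.** (i) By (21), both sequences of norms tend to $\|z\|$. This settles the case $z=0$. Otherwise, $\langle Jv^n,u^n\rangle\to\|z\|^2$, and so

$$\|v^n\|\,\|u^n+v^n\|\ge\langle Jv^n,u^n+v^n\rangle\to2\|z\|^2.$$

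Hence $\|u^n+v^n\|\to2\|z\|$, and local uniform convexity applies.

(ii) Let $v^n:=J^{-1}(Ju^n-\mu_nq^n)$. This sequence is bounded, and (24) gives

$$D(u^n,v^n)=V(Ju^n-\mu_nq^n,u^n)\le\mu_n\|q^n\|_*\|v^n-u^n\|.$$

By (i), $v^n\to z$. Dividing the same inequality by $\mu_n$ proves the claim. □

Part (ii), applied to constant sequences, shows that (26) holds for all small $\lambda$. So the algorithm is well defined. Next we show that it does not remain forever at one set of data.

**Lemma 4.2.** *If there are finitely many restarts, then $\{z^n\}$ is bounded, $k(n)\to\infty$ and $\sum_ns_n=\infty$.*

**Proof.** Boundedness follows from Step 2. For Rule I, the other claims follow from the rule and (25). For Rule II it suffices to prove that $k(n)\to\infty$, because after the last restart the numbers $s_n$ belonging to each completed index add up to at least $1$.

Suppose that $k(n)=k$ for all $n\ge m$. Then $\sum_n\lambda_n<\infty$. The sequence $\{g^n\}$ is bounded by (**B5**). For $j\ge n\ge m$, relations (22), (23) and (26) give $D(z^n,z^{j+1})\le D(z^n,z^j)+C\lambda_j$. Hence

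$$V(Jz^j,z^n)\le C\sum_{i\ge n}\lambda_i,\quad\forall j\ge n\ge m.$$

The bounded sequence $\{Jz^j\}$ has a weak accumulation point, which we write as $Jz$. Weak lower semicontinuity of $V(\cdot,z^n)$ gives $D(z^n,z)\le C\sum_{i\ge n}\lambda_i\to0$. By Lemma 4.1(i), $z^n\to z$. Lemma 4.1(ii) now shows that $\lambda=2\lambda_n$ satisfies (26) for large $n$. Since $\lambda_n\to0$, this contradicts the maximality of $\lambda_n$. □

For $p\in\Omega$, let $p_k$ be the point of $\Omega_k$ nearest to $p$, and put $D_n:=D(p_{k(n)},z^n)$. By (**B1-2**),

$$\|p_k-p\|\le a(p)\omega_k,\qquad\|p_{k+1}-p_k\|\le a(p)d_k.$$

**Lemma 4.3.** *Let $p\in\Omega$, $\eta\in Ap$ and $r>0$. There are a constant $C$ and nonnegative numbers $\gamma_k\to0$, independent of the run, such that whenever $\|z^n\|\le r$ the output of Step 1 satisfies*

$$D_{n+1}\le(1-s_n)D_n-\lambda_n\langle\eta-f,z^n-p\rangle+s_n\left(\psi(p)-\psi(z^n)+\gamma_{k(n)}\right)+C\hat d_n. \tag{28}$$

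*If $\mathcal S\neq\varnothing$ and $p=\bar x$, they can be chosen so that*

$$D_{n+1}\le(1-s_n)D_n+s_n\left(\psi(\bar x)-\psi(z^n)+\gamma_{k(n)}\right)+C\hat d_n. \tag{29}$$

**Proof.** Put $k=k(n)$ and $\xi^n:=Jz^n-\lambda_ng^n$. Both $g^n$ and $\xi^n$ are bounded in terms of $r$. By (22) and (23),

$$\begin{aligned}D_{n+1}&\le V(\xi^n,p_{k(n+1)})\le V(\xi^n,p_k)+C\hat d_n\\&=D_n+V(\xi^n,z^n)-\lambda_n\langle g^n,z^n-p_k\rangle+C\hat d_n.\end{aligned} \tag{30}$$

Theorem 3.1(i) and the bound for $\|p_k-p\|$ give

$$\langle\chi^n-f^k,z^n-p_k\rangle\ge\langle\eta-f,z^n-p\rangle-Ce_k.$$

We also have

$$\langle Jz^n,z^n-p_k\rangle=D_n+\psi(z^n)-\psi(p_k)\ge D_n+\psi(z^n)-\psi(p)-C\omega_k.$$

Inserted in (30), the two error terms contribute at most $C\lambda_ne_k=Cs_ne_k/\alpha_k$.

It remains to bound $V(\xi^n,z^n)$. Under Rule II it is at most $s_n\alpha_k$. Under Rule I we use the following inequality ([1, Theorem 7.5]; see [2, (93)]): for an absolute constant $L$ and $\|\xi\|_*,\|\xi'\|_*\le R$,

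$$\langle\xi-\xi',J^{-1}\xi-J^{-1}\xi'\rangle\le2LR^2\rho_{X^*}\left(4\|\xi-\xi'\|_*/R\right).$$

Choose $R$, depending on $r$, to dominate $\|\xi^n\|_*$, $\|z^n\|$ and $4\|g^n\|_*$. Then (24) gives

$$V(\xi^n,z^n)\le C\rho_{X^*}(\varepsilon_k)=Cs_n\frac{\rho_{X^*}(\varepsilon_k)}{\alpha_k\varepsilon_k}.$$

In view of (**B3**) and (25), this proves (28).

For (29), take $\eta=\bar\eta$ as in the proof of Lemma 2.3. By (**B1-3**), $\langle\bar\eta-f,z^n-\bar x\rangle\ge-C\omega_k$. It suffices to add $C\omega_k/\alpha_k$ to $\gamma_k$. □

The following is a variant of a standard lemma on recursive inequalities (compare [20]).

**Lemma 4.4.** *There are numbers $\beta_k\to0$, independent of the run, with the following property. Suppose that iterations $m,\dots,N-1$ cause no restart, that $\kappa,C\ge0$, and that real numbers $u_n$ satisfy*

$$u_{n+1}\le(1-s_n)u_n+s_n\kappa+C\hat d_n,\qquad m\le n\le N.$$

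*Then*

$$u_{N+1}\le\pi_{m,N}u_m+\kappa+C\beta_{k(m)}. \tag{31}$$

*In particular, if there are finitely many restarts and $u_{n+1}\le(1-s_n)u_n+o(s_n)+C\hat d_n$ for large $n$, then $\limsup u_n\le0$.*

**Proof.** Iterate the recursion and use $\sum_{n=m}^Ns_n\pi_{n+1,N}=1-\pi_{m,N}\le1$. This reduces (31) to the bound

$$\sum_{n=m}^N\hat d_n\pi_{n+1,N}\le\beta_{k(m)}.$$

Under Rule I it holds with $\beta_k=\sup_{j\ge k}d'_j+\sum_{j\ge k}d''_j$.

Under Rule II, let $n_1<\dots<n_q$ be the iterations in $[m,N]$ at which Step 1 increases the index. The sum of $s_j$ over $n_i<j\le n_{i+1}$ is at least $1$. Hence $\pi_{n_i+1,N}\le\exp(i-q)$, and we can take $\beta_k=2\sup_{j\ge k}d_j$.

For the last assertion, fix $\kappa>0$, so that (31) holds for all large $m$. Using Lemma 4.2, let $N\to\infty$, then $m\to\infty$, and finally $\kappa\to0$. □

**Lemma 4.5.** *If $\mathcal S\ne\varnothing$, then Theorem 4.1(ii) holds and every run has finitely many restarts.*

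**Proof.** Take $p=\bar x$ and $P:=\|\bar x\|+a(\bar x)$, so that $\|p_k\|\le P$. Given $r>0$, put

$$H:=\tfrac12(r+P)^2+\psi(\bar x)+2,\qquad r':=P+\sqrt{2H}>r.$$

Let $C$ and $\gamma_k$ be given by (29) for the radius $r'$. Choose $k_1$ so that $\gamma_k\le1$ and $C\beta_k\le1$ for $k\ge k_1$.

Suppose that, at the beginning of iteration $m$, we have $\|z^m\|\le r$, $k(m)\ge k_1$ and $Q\ge r'$. Assume inductively that $z^m,\dots,z^N$ have norm at most $r'$ and that iterations $m,\dots,N-1$ caused no restart. By (29), (31) and (21), the output of Step 1 in iteration $N$ satisfies

$$D_{N+1}\le D_m+\psi(\bar x)+2\le H.$$

By (21) again, $\|z^{N+1}\|\le P+\sqrt{2H}=r'$. So iteration $N$ causes no restart, and the induction continues. The case $m=0$ is Theorem 4.1(ii).

If a run had infinitely many restarts, then $k(n)$ and $Q$ would tend to infinity. Every restart point satisfies $\|\Gamma_{\Omega_k}0\|\le\|p_k\|\le P$. The preceding argument with $r=P+1$ shows that a sufficiently late restart is the last one, a contradiction. □

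The final lemma completes the proof. It identifies the limit through weighted means of the iterates, in the spirit of Bruck's ergodic argument [8]. For continuous time in Hilbert spaces, the sufficiency of bounded variation of the regularization parameter was shown in [11].

**Lemma 4.6.** *If there are finitely many restarts, then $\mathcal S\ne\varnothing$ and $z^n\to\bar x$.*

**Proof.** We consider only indices after the last restart. Starting from one of the iterates, define

$$y^{n+1}:=(1-s_n)y^n+s_nz^n.$$

By Lemma 4.2, this sequence is bounded and $\operatorname{dist}(z^n,\Omega)\to0$. The distance to $\Omega$ is convex, so Lemma 4.4 gives $\operatorname{dist}(y^n,\Omega)\to0$. Thus all weak accumulation points of $\{y^n\}$ lie in $\Omega$.

Fix $p\in\Omega$ and $\eta\in Ap$, and put

$$u_n:=\alpha_{k(n)}D_n+\langle\eta-f,y^n-p\rangle.$$

Multiply (28) by $\alpha_{k(n)}$. The term $-s_n\langle\eta-f,z^n-p\rangle$ which appears cancels against the corresponding term in $\langle\eta-f,y^{n+1}-p\rangle$. Since $\{D_n\}$ is bounded, $\alpha_{k(n)}\to0$ and $|\alpha_{k(n+1)}-\alpha_{k(n)}|\le\hat d_n$, we obtain

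$$u_{n+1}\le(1-s_n)u_n+o(s_n)+C\hat d_n. \tag{32}$$

By Lemma 4.4, $\limsup\langle\eta-f,y^n-p\rangle\le0$. Hence, by (8), every weak accumulation point of $\{y^n\}$ belongs to $\mathcal S$. It follows that $\mathcal S\ne\varnothing$ and

$$\liminf_{n\to\infty}\psi(y^n)\ge\psi(\bar x). \tag{33}$$

Now take $p=\bar x$ and redefine $u_n:=D_n+\psi(y^n)-\psi(\bar x)$. Inequality (29) and the convexity of $\psi$ show that this sequence also satisfies (32). Thus $\limsup u_n\le0$, and (33) forces $D_n\to0$. Since $p_{k(n)}\to\bar x$, Lemma 4.1(i) gives $z^n\to\bar x$. □

## 5 Sharpness of the Conditions on the Approximative Data

We first show that condition (7) cannot be weakened, even for continuous and strongly hypomonotone approximations.

**Theorem 5.1.** *Let $\alpha_k\in(0,1]$ tend to zero, and let $\delta_k,\tau_k,\omega_k>0$ and $h_k\ge0$ be any sequences for which* (7) *fails. Then, in the Euclidean plane, there are a solvable problem* (1) *with constant $A$, and data with single-valued continuous $A_k$, which satisfy* (**B1**), (**B4**), (**B5**) *and* (3) *and have the following property. Each inequality* (2) *has exactly one solution $x^k$, and $\{x^k\}$ is bounded but does not converge to $\bar x$.*

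**Proof.** One of the sequences $\sqrt{h_k\omega_k}$, $\omega_k$, $\tau_k$, $\delta_k$ is not $o(\alpha_k)$. Call it $\kappa_k$ and put $\gamma_k:=\min\{\kappa_k,\alpha_k/4\}$. Then $\gamma_k\le\frac14$, and $\gamma_k/\alpha_k$ is bounded but does not tend to zero. In all cases below $f=0$ and $\bar x=0$. Data which are not specified are exact.

*Case 1: $\kappa_k=\sqrt{h_k\omega_k}$.* Let $\Omega=\{x:0\le x_2\le x_1\}$, let $A\equiv(0,1)$, and put

$$A_kx:=(0,1)-\theta_k(x_2)\,(\gamma_k,1),\qquad\theta_k(s):=\max\{0,1-s/\omega_k\}. \tag{34}$$

For $y\in\Omega$, the point $v=y+(\omega_k,\omega_k)$ lies in $\Omega$ and $A_kv=Ay$. This gives (**B1**). Conditions (**B4**) and (**B5**) are clear.

To verify (3), let $x,y\in\Omega$ and $u=x-y$. For some $\mu\in[0,1/\omega_k]$,

$$\langle A_kx-A_ky,u\rangle=\mu u_2(u_2+\gamma_ku_1)\ge-\frac{\gamma_k^2u_1^2}{4\omega_k}\ge-\frac{h_ku_1^2}{4}.$$

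The left-hand side can be negative only if $|u_2|<\gamma_k|u_1|\le|u_1|/4$. In that case,

$$\big|\|x\|-\|y\|\big|=\frac{|(x_1+y_1)u_1+(x_2+y_2)u_2|}{\|x\|+\|y\|}\ge\frac{\frac34(x_1+y_1)|u_1|}{\sqrt2\,(x_1+y_1)}\ge\frac{|u_1|}2.$$

So (3) holds.

Let $x\in\Omega$ and $F:=A_kx+\alpha_kx$. As $\Omega$ is the cone generated by $(1,0)$ and $(1,1)$, the point $x$ solves (2) if and only if

$$F_1\ge0,\qquad F_1+F_2\ge0,\qquad\langle F,x\rangle=0.$$

Since $F_2\ge\alpha_kx_2\ge0$, these conditions force $x_2=0$ and $F_1x_1=0$, where now $F_1=\alpha_kx_1-\gamma_k\ge0$. The unique solution is therefore

$$x^k=(\gamma_k/\alpha_k,\,0).$$

*Case 2: $\kappa_k=\omega_k$.* Let $A\equiv(0,1)$, $\Omega=\{x:x_2\ge0\}$ and $\Omega_k=\{x:x_2\ge-\gamma_kx_1\}$. The shear $x\mapsto(x_1,x_2-\gamma_kx_1)$ shows that (**B1**) holds with $a(x)=b(x)=\|x\|$. The solution $x^k$ is the projection of $(0,-1/\alpha_k)$ onto $\Omega_k$. Its norm is $\gamma_k/\big(\alpha_k\sqrt{1+\gamma_k^2}\big)$.

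*Case 3: $\kappa_k=\tau_k$ or $\kappa_k=\delta_k$.* Let $\Omega=\mathbb R^2$ and $A=0$. Take $A_k\equiv(-\gamma_k,0)$ or $f^k=(\gamma_k,0)$, respectively. Then $x^k=(\gamma_k/\alpha_k,0)$. □

The operators (34) also obstruct the algorithm. If $h_k\omega_k\ge\gamma^2\alpha_k^2$ for all $k$ and some $\gamma\in(0,\frac14]$, take $\gamma_k=\gamma\alpha_k$. Every operator $A_k+\alpha_kJ$ then vanishes at $(\gamma,0)\neq\bar x$, and the algorithm started there never moves.

On the other hand, take in (34) $\gamma_k=\alpha_k^2$ and $\omega_k=\alpha_k^5$, with $h_k=1/\alpha_k$ and $\delta_k=\tau_k=\alpha_k^2$. Then (7) holds, so Theorems 2.1 and 4.1 apply. Yet $\|A_kx-Ax\|\ge1$ at every solution $x$ of (1). Also, the least hypomonotonicity constant of $A_k$ tends to infinity, as one sees by taking $u_2=-\gamma_ku_1/2$ inside the layer $0<x_2<\omega_k$. These data are neither pointwise close to $A$ nor covered by (4).

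The next result describes what can be achieved when the parameters, or the whole method, may be chosen freely.

**Theorem 5.2.** *Let $\delta_k,\tau_k,\omega_k$ be positive sequences tending to zero, and let $h_k\ge0$.*

(i) *If $\liminf h_k\omega_k=0$, then* (**B3**) *holds along a subsequence, for parameters $\alpha_k$ depending only on these four sequences.*

(ii) *If $\liminf h_k\omega_k>0$, there are two problems* (1) *on the real line, with different unique solutions, and one sequence of data which satisfies* (**B1**), (**B4**), (**B5**) *and* (3) *for both. Hence no method using only the data and the error levels converges to the solution of both problems.*

**Proof.** (i) Pass to a subsequence along which $e_k\to0$, and take $\alpha_k=\sqrt{e_k}$.

(ii) Choose $\gamma>0$ and $k_0$ such that $h_k\omega_k\ge2\pi\gamma$ and $\omega_k\le1$ for $k\ge k_0$. Let $\Omega=\Omega_k=[1,2]$ and $f=f^k=0$. The operators $A\equiv\gamma$ and $A\equiv-\gamma$ give the unique solutions $1$ and $2$, respectively. For $k\ge k_0$ put

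$$A_kx:=\gamma\sin(2\pi x/\omega_k).$$

This function has Lipschitz constant at most $h_k$, so it satisfies (3) on $[1,2]$. It takes both values $\pm\gamma$ on every closed subinterval of length $\omega_k$. Hence (**B1**) holds for both problems with $a\equiv1$. For $k<k_0$ put $A_k=0$, and let $c$ be a sufficiently large constant. □

Finally, the square root in (7) is connected with the presence of constraints. For equations, a weaker condition suffices.

**Theorem 5.3.** *Let $\Omega=\Omega_k=X$. Assume* (**B1**), (**B5**), *and* (6) *without the term $-\omega_k$. Then Theorem 2.1(i), for exact solutions of* (2), *and Theorem 4.1 remain true when* (**B3**) *is replaced by*

$$\delta_k+\tau_k+\omega_k+h_k\omega_k=o(\alpha_k).$$

*If $\omega_k\to0$ and $h_k\omega_k/\alpha_k\not\to0$, the first of these conclusions fails for some such data on the real line.*

**Proof.** The new condition says that $\tilde e_k=o(\alpha_k)$, and it implies $e_k\to0$. A solution of (2) satisfies $\chi^k-f^k=-\alpha_kJx^k$. For a bounded sequence of solutions, Theorem 3.1(ii) therefore gives

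$$\langle\eta-f,x^k-p\rangle+\alpha_k(\psi(x^k)-\psi(p))\le C\tilde e_k.$$

This replaces (16) in the proof of Lemma 2.3. In Section 4, the ratio $e_k/\alpha_k$ enters only in Lemma 4.3, through (20) and the bound $\omega_k\le e_k$. Both hold with $\tilde e_k$ in place of $e_k$.

For the last assertion, let $A=0$, $f=f^k=0$, and

$$A_kx=\gamma_k\sin(2\pi x/\omega_k),\qquad\gamma_k=\min\{\alpha_k,h_k\omega_k/(2\pi)\}.$$

These data satisfy the assumptions, and $\bar x=0$. For some $\kappa>0$ and infinitely many $k$, the number $q_k:=\gamma_k/(2\alpha_k)$ satisfies $q_k\ge\kappa\ge\omega_k$. On $[q_k,2q_k]$ we have $0<\alpha_kx\le\gamma_k$, while $A_k$ takes the values $0$ and $-\gamma_k$. So $A_kx+\alpha_kx=0$ has a solution $x^k\in[\kappa,1]$. Taking $x^k=0$ for the remaining indices gives a bounded sequence of solutions which does not converge to $\bar x$. □
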